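# Optimal Depth-Two Least-Squares Trees in Almost Linear Time, and What Changes with Interval Outputs

Claude

*Autonomous unpublished manuscript*

## Abstract

Trees for real-valued or censored outputs are usually grown one split at a time. A single split can be optimized in log-linear time, whereas exact methods for two levels take quadratic time in the worst case. We study when this quadratic cost can be avoided, assuming only that the outputs are fixed-point numbers with $O(\log n)$ bits. For the squared loss, we give a deterministic algorithm that maintains the exact best split under insertions and deletions, in $n^{o(1)}$ amortized time per feature. It yields a globally optimal depth-two regression tree for $n$ examples and $p$ features in time $p^2n^{1+o(1)}$.

For the hinge losses of maximum margin interval trees, the same technique minimizes the penalized cost over all trees on a single feature in time $n^{1+o(1)}$. The solution is exact for the linear hinge loss and has inverse-polynomial additive error for the squared hinge loss. With two features, we show that depth-two trees for either hinge loss cannot be optimized in truly subquadratic time unless $(\min,+)$-convolution has a truly subquadratic algorithm.

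## 1 Introduction

A regression tree partitions the learning examples by thresholding their features and predicts one real value in each part. In *interval regression*, the output of an example is only known to lie in an interval, as happens with censored survival times. Drouin, Hocking and Laviolette (2017) proposed two tree methods for this setting. Maximum margin interval trees (MMIT) minimize a linear or squared hinge loss. Their baseline, Interval-CART, minimizes the ordinary squared loss to the interval limits after shifting them by a margin.

Both methods follow CART (Breiman et al., 1984) in optimizing each split exactly and the tree greedily. A greedy choice can miss an interaction between two features altogether, so one would like to optimize several levels jointly. The first case is depth two. It is also the base case of solvers for deeper trees, and the step needed to grow a tree with lookahead.

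The direct method solves a new split problem for each of the $n$ thresholds at the root, which takes quadratic time. Consecutive problems typically differ by one example. However, that example changes the score of every candidate split, and does so nonlinearly. In this work, we show that the best least-squares split can nevertheless be updated in subpolynomial time, and we examine how far this extends to interval outputs.

### 1.1 Contributions and organization

Section 3 defines the problem and the precision assumption, $O(\log n)$ bits per output, which is used throughout. We make no assumption on the distribution of the data.

Our first contribution, in Section 4, is an algorithm for repeatedly minimizing a stored function plus a query function. It applies when the difference of any two queries crosses each level a bounded number of times, and it allows parts of the stored function to be translated between queries.

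Our second contribution, in Section 5, is its application to trees.

- For the squared loss, including Interval-CART, the exact best split on a feature can be maintained in $n^{o(1)}$ amortized time (Theorem 1). An optimal depth-two tree can therefore be found in time $p^2n^{1+o(1)}$ (Theorem 2). This is our main result, and its exponent of $n$ is the best possible.
- For the hinge losses on a single feature, the penalized cost can be minimized over trees of every size in time $n^{1+o(1)}$. This is exact for the linear hinge loss, and within any prescribed inverse polynomial for the squared one (Theorem 3).
- For either hinge loss on two features, a truly subquadratic algorithm for depth two would give one for $(\min,+)$-convolution (Theorem 4).

Section 6 discusses limitations and open questions.

## 2 Related work

For classification with a fixed number of classes, Auer, Holte and Maass (1995) compute depth-two trees with the fewest errors in time $O(p^2n\log n)$. Their method relies on a leaf having only a few possible predictions. Exact solvers for regression use branch and bound (Mazumder et al., 2022; Zhang et al., 2023). They can be very fast in practice, but do not improve the worst-case bound $O(p^2n^2)$ for depth two. To our knowledge, no truly subquadratic bound was known for this problem.

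Bressan, Damay and Sozio (2023) maintain splits of approximately optimal Gini gain under insertions and deletions. Their update time is polynomial in the inverse error, so it does not give fast exact updates. Romano et al. (2023) maintain the exact least-squares changepoint of a sequence using convex hulls. Their logarithmic bound holds in expectation, under a stochastic model, for data appended at one end.

A tree on one feature is a segmentation, which can be found by dynamic programming over all segments (Jackson et al., 2005). Functional pruning accelerates this by exchanging the minimizations over the changepoint and the predicted value (Johnson, 2013; Rigaill, 2015; Maidstone et al., 2017; Fearnhead and Rigaill, 2019). Its worst-case guarantee remains quadratic. We borrow this exchange, and the linear bound on the number of pieces that comes with it, in Section 5.3.

Our algorithm also has relatives in computational geometry. Linear queries can be answered with the hierarchy of convex hulls of Overmars and van Leeuwen (1981). Queries with monotone differences lead to the matrix searching of Aggarwal et al. (1987). Sharir and Shaul (2011) give static structures for curved queries. Finally, bounding a subproblem by a similar one solved earlier is an established pruning rule for optimal trees (Demirović et al., 2022). The new ingredient here is a worst-case bound on how often such a rule can fail (Lemma 2).

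## 3 Problem

### 3.1 Losses for interval outputs

Let $S$ be a data set of $n$ examples. Example $i$ has a feature vector in $\mathbb R^p$ and a convex function $f_i$, where $f_i(\mu)$ is the loss of predicting $\mu$. For a target interval $(\underline y_i,\overline y_i)$ and a margin $\epsilon\ge0$, MMIT uses

$$f_i(\mu)=\phi(\underline y_i+\epsilon-\mu)+\phi(\mu-\overline y_i+\epsilon).\tag{1}$$

Here $\phi(x)=(x)_+$ for the *linear hinge loss* and $\phi(x)=(x)_+^2$ for the *squared hinge loss*, with $(x)_+=\max(x,0)$. An infinite limit contributes nothing.

We also consider *quadratic losses*,

$$f_i(\mu)=w_i\mu^2-2u_i\mu+c_i,\qquad w_i>0.\tag{2}$$

These include the squared loss $(\mu-y_i)^2$, which is the squared hinge loss of an uncensored output with no margin. They also include:

- Interval-CART, where $f_i$ sums the squared distances to the finite shifted limits;
- the two-class Gini criterion, obtained with $y_i\in\{0,1\}$;
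- second-order approximations with positive curvature, such as those used in boosting censored-data models (Barnwal et al., 2022).

**Precision.** We assume that the finite limits, the margin and the coefficients in Equation (2) are integers of magnitude $n^{O(1)}$. Fixed-point values with $O(\log n)$ bits reduce to this case by scaling. Feature values are only compared, and may be tied.

All our algorithms are deterministic and run on a RAM with $O(\log n)$-bit words. They manipulate algebraic numbers of bounded degree whose defining polynomials have $O(\log n)$-bit coefficients. Expressions of constant size in such numbers can be compared exactly in polylogarithmic time (Basu et al., 2006). We write $\Lambda$ for any factor of the form

$$\Lambda=2^{O(\sqrt{\log n\,\log\log n})}=n^{o(1)}.$$

### 3.2 Optimal trees

Each internal node of a tree $T$ compares one feature with a threshold. If $S_\tau$ is the set of examples that reach leaf $\tau$, the cost of the tree is

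$$C(T)=\sum_{\tau}\ \min_{\mu\in\mathbb R}\ \sum_{i\in S_\tau}f_i(\mu).$$

An *optimal depth-$D$ tree* minimizes $C(T)$ among trees with at most $D$ tests on each path. A *best split* on a feature is an optimal depth-one tree using that feature. The *penalized cost* of $T$ is $C(T)$ plus $\rho$ times its number of leaves, where $0\le\rho\le n^{O(1)}$ is an integer.

## 4 Algorithm

Consider quadratic losses and a fixed feature. Let $W=\sum_iw_i$ and $U=\sum_iu_i$. A split is determined by the total weight $x$ sent to the left, with $0<x<W$. Let $Y(x)$ be the corresponding sum of the $u_i$. The split lowers the cost by

$$\frac{Y(x)^2}{x}+\frac{(U-Y(x))^2}{W-x}-\frac{U^2}{W}=W\,z(x)^2,
\qquad z(x)=\frac{Y(x)-xU/W}{\sqrt{x(W-x)}}.\tag{3}$$

Hence some split has $z(x)>\zeta$ exactly when $-Y(x)+q_\zeta(x)$ is negative for some split $x$, where

$$q_\zeta(x)=xU/W+\zeta\sqrt{x(W-x)}.\tag{4}$$

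The function $-Y$ is arbitrary, but inserting an example only translates part of its graph. The function $q_\zeta$ changes everywhere, but its graph is always an arc of an ellipse. We now give an algorithm for problems with this structure.

### 4.1 Definitions

A *node* $v$ consists of a finite interval of integers $I_v$, a nonempty set $X_v\subseteq I_v$, and a function $E_v:X_v\to\mathbb R$. In this section, nodes belong to a data structure rather than to a decision tree.

A node of height $0$ is called *terminal*. A node $v$ of height $h\ge1$ has at most $r$ children, each of height $h-1$. It stores an offset $(a_c,b_c)\in\mathbb Z\times\mathbb R$ for each child $c$. The intervals $a_c+I_c$ are disjoint subsets of $I_v$, and

$$X_v=\bigcup_c\,(a_c+X_c),\qquad E_v(a_c+x)=b_c+E_c(x).$$

These data never change once the node is created. New nodes can be created at any time, and may use existing nodes as children with new offsets. All heights are at most $H$.

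A *query* at $v$ is a function $q:I_v\to\mathbb R$, and its value is

$$\operatorname{val}(v,q)=\min_{x\in X_v}\,[E_v(x)+q(x)].$$

It induces the query $q_c(x)=b_c+q(a_c+x)$ at each child, so that $\operatorname{val}(v,q)=\min_c\operatorname{val}(c,q_c)$.

We count the sign changes of a sequence after deleting its zeros. The queries, including the induced ones, must satisfy three conditions.

- **(A1)** For any two queries $q,q'$ at the same node and any $\kappa\in\mathbb R$, the function $q-q'-\kappa$ has at most $s$ sign changes, where $s\ge1$ is a constant.
- **(A2)** The following *basic operations* take polylogarithmic time: forming an induced query, minimizing $q-q'$ over a subinterval, finding a minimizer of $E_v+q$ at a terminal node, and adding or comparing the resulting values.
- **(A3)** We have $|E_v(x)+q(x)|\le R$ on $X_v$, with $R=n^{O(1)}$.

**Observation 1.** For any two queries $q,q'$ at $v$ and any child $c$,

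$$\min_{a_c+I_c}(q-q')\ \le\ \operatorname{val}(c,q_c)-\operatorname{val}(c,q'_c)\ \le\ \max_{a_c+I_c}(q-q').$$

Indeed, evaluating both objectives at a minimizer for $q_c$ gives the first inequality. Evaluating them at a minimizer for $q'_c$ gives the second.

### 4.2 Minimizing by reusing earlier queries

Fix a tolerance $\eta>0$ and let

$$e_h=3^{h-H}\eta,\qquad J=1+\left\lfloor\log_2(1+2R/e_0)\right\rfloor,\qquad M=sJ+1.$$

Each nonterminal node keeps a list of *records*, which is initially empty. A record $(q',V')$ consists of an earlier query and the value $V'(c)$ that was returned for it by every child $c$.

The procedure $\mathrm{Search}(v,q)$ returns a point $x\in X_v$ and its value $E_v(x)+q(x)$. At a terminal node, it returns an exact minimizer. At height $h\ge1$, it sets $e=e_{h-1}$ and proceeds as follows.

1. For each child $c$, compute
$$\lambda(c)=\max_{\text{records }(q',V')}\Big[V'(c)+\min_{a_c+I_c}(q-q')\Big],$$
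with $\lambda(c)=-\infty$ if there is no record.
2. Let $\mathcal C$ be the $M$ children with the smallest $\lambda(c)$, or all the children if there are at most $M$. For $c\in\mathcal C$, let $V(c)$ be the value returned by $\mathrm{Search}(c,q_c)$. Let $V_0=\min_{c\in\mathcal C}V(c)$.
3. If every child outside $\mathcal C$ has $\lambda(c)\ge V_0-2e$, return the best point found.
4. Otherwise, search the remaining children as well, add the record $(q,V)$ to the list, and return the best point found.

**Lemma 1.** *At a node of height $h$, the returned value lies between $\operatorname{val}(v,q)$ and $\operatorname{val}(v,q)+e_h$.*

*Proof.* The lower bound holds because the value is attained at a point of $X_v$. We prove the upper bound by induction on $h$, the case $h=0$ being exact.

Every searched child has $\operatorname{val}(c,q_c)\ge V(c)-e$. This proves the claim when Step 4 is reached. The induction hypothesis also applies to the stored values, so Observation 1 gives $\operatorname{val}(c,q_c)\ge\lambda(c)-e$ for every child. If the procedure stops in Step 3, every child therefore has $\operatorname{val}(c,q_c)\ge V_0-3e=V_0-e_h$. ∎

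### 4.3 Complexity analysis

Step 4 is the expensive step. The next lemma bounds how often it occurs, however many queries are asked and however they are chosen.

**Lemma 2.** *A node never has more than $Jr^{s+1}$ records.*

*Proof.* Suppose that a record $(q,V)$ is created. Then $|\mathcal C|=M$, and some child outside $\mathcal C$ fails the test of Step 3. Since $\mathcal C$ contains the children with the smallest $\lambda$,

$$\lambda(c)<V_0-2e\qquad\text{for all }c\in\mathcal C.\tag{5}$$

For $c\in\mathcal C$, we have $0\le V(c)-V_0\le2R$. There is thus a unique $j\in\{0,\dots,J-1\}$ such that

$$2^je-e\ \le\ V(c)-V_0\ <\ 2^{j+1}e-e.\tag{6}$$

Since $M=sJ+1$, some set $\mathcal C^*\subseteq\mathcal C$ of $s+1$ children shares the same $j$. Choose one such pair $(\mathcal C^*,j)$ and call it the *signature* of the record. There are at most $Jr^{s+1}$ signatures, so it suffices to show that none occurs twice.

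Suppose that an earlier record $(q',V')$ has the same signature. Let $V'_0$ be the minimum computed in its Step 2, and define

$$d(x)=q(x)-q'(x)-(V_0-V'_0).$$

Fix $c\in\mathcal C^*$. The definition of $\lambda(c)$, followed by Equation (5) and by Equation (6) for the earlier record, gives

$$\min_{a_c+I_c}d\ \le\ (\lambda(c)-V_0)-(V'(c)-V'_0)\ <\ -2e-(2^je-e)\ =\ -2^je-e.$$

On the other hand, Observation 1, Lemma 1 and Equation (6) for both records give

$$\max_{a_c+I_c}d\ \ge\ (V(c)-e-V_0)-(V'(c)-V'_0)\ >\ (2^je-2e)-(2^{j+1}e-e)\ =\ -2^je-e.$$

Thus $d+2^je+e$ takes both a negative and a positive value in each of $s+1$ disjoint intervals. It has at least $s+1$ sign changes, which contradicts (A1). ∎

From now on, we set $r=\max\{4,\lceil2^{\sqrt{\log n\,\log\log n}}\rceil\}$.

**Lemma 3.** *Assume (A1)–(A3), $H=O(\log n/\log r)$ and $\eta\ge n^{-O(1)}$. If $N$ nodes are created in total, then answering $Q$ queries to tolerance $\eta$ takes total time $(Q+N)\Lambda$.*

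*Proof.* There are $Q$ calls to Search from outside the structure. By Lemma 2, at most $NJr^{s+2}$ calls are made directly by Step 4. Every other call is made by Step 2, and descends from one of these calls through a chain of Step 2 calls.

Step 2 makes at most $M$ calls, all at the next lower height. The total number of calls is therefore at most

$$(Q+NJr^{s+2})(1+M+\dots+M^H).$$

Apart from recursion, a call uses $O(Jr^{s+2})$ basic operations, again by Lemma 2. Finally, $J$ and $M$ are $O(\log n)$, and $H=O(\sqrt{\log n/\log\log n})$. Both $M^H$ and $Jr^{s+2}$ are thus of the form $\Lambda$. ∎

## 5 Results

### 5.1 The best least-squares split can be maintained exactly

**Theorem 1.** *Consider one feature and quadratic losses with integer coefficients of magnitude $n^{O(1)}$. Starting from an empty data set, any online sequence of $n$ insertions and deletions can be processed in total time $n\Lambda$, reporting an exact best split and its cost after each update.*

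*Proof.* We describe the nodes, check the conditions of Section 4.1, and then recover the exact split.

*Nodes.* Store the distinct feature values, in order, in the leaves of a B-tree whose internal nodes have between $\lfloor r/2\rfloor$ and $r$ children. The root may have fewer. The height is $O(\log n/\log r)$.

Let $W_v$ and $U_v$ be the sums of the $w_i$ and $u_i$ below $v$, and let $I_v=\{1,\dots,W_v\}$. A terminal node has $X_v=\{W_v\}$ and $E_v(W_v)=-U_v$. For a child $c$, the offset $a_c$ is the sum of $W_{c'}$ over its earlier siblings $c'$, and $b_c$ is minus the sum of their $U_{c'}$. At the root, $X_v$ consists of all splits together with $W$, and $E_v=-Y$.

An update alters $O(H)$ nodes of the B-tree. We replace each of them, in time $O(r)$, by a new node with no records. The other nodes keep their records. Hence $N=O(nH)$.

*Conditions.* We ask the queries $q_\zeta$ of Equation (4), for dyadic numbers $\zeta>0$ with $O(\log n)$ bits. Condition (A3) is immediate. Every induced query has the form

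$$q(x)=\alpha+\beta x+\zeta\sqrt{g(x)},\qquad g(x)=(x-x_0)(x_1-x),\qquad I_v\subseteq[x_0,x_1].$$

Its graph lies on the upper half of an ellipse, and so does the graph of $q'+\kappa$. Two distinct ellipses meet in at most four points, and equal ellipses have the same upper half. Thus (A1) holds with $s=4$.

For (A2), the second derivative of $q$ is $-A\,g^{-3/2}$, where $A=\zeta(x_1-x_0)^2/4$. Let $\tilde A$ and $\tilde g$ be the corresponding quantities for $q'$. The second derivative of $q-q'$ has the sign of

$$\tilde A^{2/3}g(x)-A^{2/3}\tilde g(x),$$

a polynomial of degree at most two. Its roots divide the domain into at most three intervals, on each of which $q-q'$ is convex or concave. We minimize over the integers of a convex part by binary search, and over those of a concave part by checking the two extreme ones.

Each value used by Search is a sum of a bounded number of rationals and square roots of rationals, all with $O(\log n)$ bits. This proves (A2).

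*Exact recovery.* Let $Z=n^{O(1)}$ be an integer that bounds $W$ and every $|z(x)|$ throughout the sequence. Give the option of not splitting the score $0$, and let $z^*=\max(0,\max_xz(x))$.

By Equation (3), $z(x)^2$ is an integer divided by $W^2x(W-x)$. Distinct squared scores therefore differ by at least $Z^{-6}$, and distinct nonnegative scores differ by at least $1/(2Z^7)$. Set $\eta=1/(8Z^7)$.

We bisect an interval $[\zeta_-,\zeta_+]$, initially $[0,Z]$. Let $\zeta$ be its midpoint and search the root with $q_\zeta$. The objective is zero at $x=W$, and at a split $x$ it equals

$$\sqrt{x(W-x)}\,(\zeta-z(x)),\qquad\text{with }\sqrt{x(W-x)}\ge1.$$

If the returned value is negative, we have found a split with $z(x)>\zeta$. We keep it and set $\zeta_-=\zeta$. Otherwise, Lemma 1 shows that every split has $z(x)\le\zeta+\eta$, and we set $\zeta_+=\zeta$.

After $O(\log n)$ queries, $\zeta_+-\zeta_-\le\eta$. The last split kept, or no split if none was kept, then has a score within $2\eta$ of $z^*$. By the choice of $\eta$, its score equals $z^*$.

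A second copy of the structure, with all $u_i$ negated, maximizes $-z$. By Equation (3), the better of the two answers is a best split. Its threshold is found by descending the B-tree, and its cost is $\sum_ic_i-U^2/W-Wz^2$. We have used $Q=O(n\log n)$ queries, so Lemma 3 gives the time bound. ∎

### 5.2 Optimal depth-two trees take almost linear time for quadratic losses

**Theorem 2.** *For quadratic losses with integer coefficients of magnitude $n^{O(1)}$, an exactly optimal depth-two tree can be computed deterministically in time $p^2n\Lambda=p^2n^{1+o(1)}$. For every fixed $D\ge2$, an optimal depth-$D$ tree can be computed in time $p^Dn^{D-1}\Lambda$.*

*Proof.* For each ordered pair of features $(j,j')$, possibly equal, insert the examples in increasing order of feature $j$ into the structure of Theorem 1 for feature $j'$. This gives the best split on $j'$ for every prefix. Inserting them in decreasing order gives it for every suffix.

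Once the root test is fixed, its two subtrees can be optimized independently. For each $j$ and each threshold between distinct values of feature $j$, we therefore minimize over $j'$ on each side and add the two costs. The best result, compared with the one-leaf tree, is optimal. This uses $2p^2$ runs of Theorem 1.

For depth $D$, enumerate the $O((2pn)^{D-2})$ sequences of $D-2$ tests and outcomes. Solve the depth-two problem on the examples that satisfy each sequence, and combine the answers from the bottom up. Each cost is a sum of at most $2^D$ rationals with $O(\log n)$ bits, so all comparisons are exact. ∎

### 5.3 Interval trees of any size can be optimized on a single feature

The argument of Section 5.1 uses the fact that two sums summarize a quadratic leaf. Hinge losses have no such summary. On a single feature, we can instead apply Lemma 3 along the axis of predicted values, where convexity gives (A1).

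**Theorem 3.** *Let $p=1$, and assume the precision condition of Section 3.1. For the linear hinge loss, a tree of minimum penalized cost can be computed in time $n\Lambda$. For the squared hinge loss or quadratic losses, and any fixed $c>0$, a tree whose penalized cost is within $n^{-c}$ of the minimum can be computed in time $n\Lambda$.*

*Proof.* We first restrict the predictions to a grid, and then solve the restricted problem exactly.

*Grid.* Every leaf has an optimal prediction in some fixed interval $[-Z,Z]$, where $Z=n^{O(1)}$ is an integer. We allow the predictions $x/\Gamma$ for integers $|x|\le\Gamma Z$.

For the linear hinge loss, $\Gamma=1$ loses nothing, since all breakpoints are integers. In the other cases, the loss of a leaf is differentiable and its derivative is $n^{O(1)}$-Lipschitz. Rounding all optimal predictions then raises the total cost by at most $n^{O(1)}/\Gamma^2$. A polynomially large integer $\Gamma$ makes this at most $n^{-c}$.

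*Recursion.* Group the examples by feature value, in increasing order. The leaves of a tree are runs of consecutive groups, and every partition into runs is realized by a tree. Let $P_t(x)$ be the total loss of the first $t$ groups at prediction $x/\Gamma$, with $P_0=0$. Then $P_t-P_k$ is convex whenever $k\le t$.

Each $P_t(x)$ can be evaluated in polylogarithmic time. For hinge losses, it suffices to sum the three polynomial coefficients of the terms that belong to the first $t$ groups and are active at $x/\Gamma$. A range tree on group index and breakpoint does this after near-linear preprocessing. For quadratic losses, prefix sums suffice.

Let $F(t)$ be the optimal penalized cost of the first $t$ groups with predictions on the grid. Then $F(0)=0$ and

$$F(t)=\rho+\min_x\Big[P_t(x)+\min_{k<t}\big(F(k)-P_k(x)\big)\Big].\tag{7}$$

*Nodes.* We use the logarithmic method of Bentley and Saxe (1980). As soon as $F$ is known on a dyadic block $\mathcal B$ of indices, form

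$$E_{\mathcal B}(x)=\min_{k\in\mathcal B}\big(F(k)-P_k(x)\big).$$

Label each grid point by the smallest minimizing $k$. If $k<k'$, the set on which $F(k)-P_k\le F(k')-P_{k'}$ is a sublevel set of a convex function, and hence an interval. The labels therefore contain no subsequence $k,k',k$ with $k<k'$. In particular, no two labels alternate four times. By the Davenport–Schinzel bound of order two (Sharir and Agarwal, 1995), there are at most $2|\mathcal B|-1$ runs of equal labels.

These runs are computed by overlaying the runs of the two halves of $\mathcal B$. In each part of the overlay only two indices compete, and binary searches on their convex difference find where each wins. The total time over all blocks is $n\log^{O(1)}n$.

Make each run a terminal node, with $X_v=I_v$ and function $E_{\mathcal B}$. Above the runs of each block, build a balanced hierarchy of degree at most $r$ with zero offsets. In total, $N=O(n\log n)$.

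*Queries.* The set $\{0,\dots,t-1\}$ is a union of $O(\log n)$ dyadic blocks. Equation (7) is evaluated by asking the query $P_t$ at the root of each.

The difference of two queries is convex or concave, so (A1) holds with $s=2$. Such a difference is minimized by binary search or at an endpoint. At a terminal node with label $k$, the objective $F(k)+P_t-P_k$ is convex and is also minimized by binary search. This gives (A2), and (A3) is immediate.

All values are multiples of $\Gamma^{-2}$, so the tolerance $\eta=\Gamma^{-2}/2$ makes every answer exact. Lemma 3 gives the time bound. The tree is recovered by following the labels of the returned points backwards. ∎

### 5.4 With two features, hinge losses encode min-plus convolution

The $(\min,+)$-convolution of sequences $\alpha$ and $\beta$ is the sequence $k\mapsto\min_{i+j=k}(\alpha_i+\beta_j)$. We reduce from the problem of computing

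$$\min_{0\le i,j\le m}\ (\alpha_i+\beta_j+\gamma_{i+j})\tag{8}$$

for integer sequences of magnitude $m^{O(1)}$. Deciding whether this minimum is nonnegative is, up to signs, the problem MaxConv UpperBound of Cygan et al. (2019). They show that an $O(m^{2-\delta})$ algorithm for it, with $\delta>0$, gives an $O(m^{2-\delta'})$ algorithm for $(\min,+)$-convolution, with $\delta'>0$.

The reduction needs a leaf whose cost depends in a prescribed way on how many examples are added to it. Let $\Psi(k)=20mk-k^2$. Let $g(\nu)=\nu$ for the linear hinge loss and $g(\nu)=2\nu^2$ for the squared hinge loss.

**Lemma 4.** *Let $m\ge1$ and $|\gamma_k|\le1/(1000m)$ for $0\le k\le2m$. There is a sum $G(\nu)$ of $O(m)$ terms of the form $\phi(z-\nu)$ or $\phi(\nu-z)$, with $|z|\le m^{O(1)}$, such that:*

1. *at least one term is $\phi(z-\nu)$ with $z\ge0$;*
2. *for some constant $G_0$ and every $k\in\{0,\dots,2m\}$, the function $G+kg$ has minimum $G_0+\Psi(k)+\gamma_k$, attained at a point $\nu\ge\sqrt{8m}$.*

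*The numbers $z$ can be computed to inverse-polynomial precision in time $m\log^{O(1)}m$.*

The construction is explicit and is given in the supplementary material.

**Theorem 4.** *For either hinge loss, Problem (8) reduces in time $m\log^{O(1)}m$ to finding an optimal depth-two tree for $O(m)$ examples, with two features and integer limits of magnitude $m^{O(1)}$. Hence, a truly subquadratic algorithm for optimal depth-two MMITs gives one for $(\min,+)$-convolution of polynomially bounded integers.*

*Proof.* We take $\epsilon=0$. Any other margin is handled by widening every interval by $\epsilon$ on both sides. Divide the three sequences by a common polynomially bounded factor, so that all entries have magnitude at most $1/(1000m)$. We use real limits and round them at the end. Let $K>7m$ be an integer chosen below.

*Bases.* Substituting $\nu=-K-\mu$ in the function $G$ of Lemma 4 turns each term into the loss of one left- or right-censored example. We call these examples a *low base*. A *high base* is defined in the same way with $\nu=\mu-K$. By the first property in Lemma 4, a leaf containing both a low and a high base costs at least

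$$\min_\mu\,[\phi(\mu+K)+\phi(K-\mu)]\ge K.$$

*Blocks.* For $|\theta|\le7m$, write $\theta_+=\max(\theta,0)$ and $\theta_-=\max(-\theta,0)$. A *block with parameter $\theta$* is defined as follows.

- For the linear hinge loss, it is one example with interval $(-K+\theta_+,\,K-\theta_-)$.
- For the squared hinge loss, let $\sigma_\pm=\sqrt{\theta_\pm/2}$. It is two examples, with intervals $(-K-\sigma_+,\,K-\sigma_-)$ and $(-K+\sigma_+,\,K+\sigma_-)$.

In both cases, if $\nu>2\sqrt m$, the block has loss $g(\nu)+\theta_+$ at $\mu=-K-\nu$ and loss $g(\nu)+\theta_-$ at $\mu=K+\nu$.

Consider a leaf with one low base and $k\le2m$ blocks. The minimizer in Lemma 4 lies in the open region $\nu>2\sqrt m$. It is therefore a local minimizer of the loss of the leaf, and by convexity a global one. The leaf costs

$$G_0+\Psi(k)+\gamma_k+\sum_{\text{blocks}}\theta_+.\tag{9}$$

For a high base, $\theta_-$ replaces $\theta_+$.

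*Data set.* We place the bases and blocks as follows.

| Examples | Feature vector |
|---|---|
| Base 1: low, built from $\gamma$ | $(0,0)$ |
| Base 2: high, built from the zero sequence | $(0,m+1)$ |
| Base 3: low, built from the zero sequence | $(m+1,m+1)$ |
| Base 4: high, built from the zero sequence | $(m+1,m+2)$ |
| A block with parameter $\theta_j$, for $1\le j\le m$ | $(0,j)$ |
| A block with parameter $0$, for $1\le i\le m$ | $(i,0)$ |
| A block with parameter $\theta'_i$, for $1\le i\le m$ | $(i,m+1)$ |

A tree of cost less than $K$ must separate the low bases from the high ones. No single test does so for bases $\{1,2,3\}$, or for bases $\{2,3,4\}$. The root must therefore send bases 1 and 2 to the left, and bases 3 and 4 to the right.

Up to equivalent thresholds, the root tests whether the first feature is at most some $i\in\{0,\dots,m\}$. Its left child then tests whether the second feature is at most some $j\in\{0,\dots,m\}$, and its right child tests whether the second feature is at most $m+1$. Call this tree $T_{ij}$.

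*Costs.* The four leaves of $T_{ij}$ contain $i+j$, $i+m-j$, $2m-2i$ and $0$ blocks. The terms in $ij$ cancel in the sum

$$\Psi(i+j)+\Psi(i+m-j)+\Psi(2m-2i)=59m^2-a(i)-b(j),$$

where $a(i)=2i^2+2mi+4(m-i)^2$ and $b(j)=2j^2-2mj$. By Equation (9),

$$C(T_{ij})=\text{constant}+\gamma_{i+j}-a(i)-b(j)+\sum_{k\le j}\theta_k-\sum_{k\le i}\theta'_k.$$

Choose

$$\theta_j=b(j)-b(j-1)+\beta_j-\beta_{j-1},\qquad
\theta'_i=-\big(a(i)-a(i-1)+\alpha_i-\alpha_{i-1}\big).$$

The increments of $a$ and $b$ have magnitude at most $6m$, so these parameters have magnitude at most $7m$. The sums telescope, giving

$$C(T_{ij})=\text{constant}+\alpha_i+\beta_j+\gamma_{i+j}.$$

These costs are $m^{O(1)}$ and do not depend on $K$. Choose a polynomially bounded $K$ that exceeds all of them by at least one. The optimal trees are then exactly the $T_{ij}$ for which $(i,j)$ solves Problem (8).

*Rounding.* Replace each finite limit by a multiple of $1/\Gamma$ within distance $1/\Gamma$. Every leaf has an optimal prediction within the range of the finite limits, so the cost of any tree changes by at most $m^{O(1)}/\Gamma$. Before rounding, the gap between optimal and nonoptimal costs was at least inverse polynomial. For a polynomially large $\Gamma$, every optimal tree of the rounded instance thus still solves Problem (8). Multiplying all limits by $\Gamma$ makes them integers and scales all costs equally. ∎

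## 6 Discussion and conclusions

We showed that, on fixed-precision data, two levels of a least-squares tree can be optimized jointly with almost the same dependence on $n$ as one level. The algorithm bounds each subproblem using queries it has already answered. Because queries cross only a few times, this rule can fail only $n^{o(1)}$ times at any node.

The results also distinguish the two methods of Drouin et al. (2017). Optimal depth-two Interval-CART trees can be found in almost linear time, whereas optimal depth-two MMITs are at least as hard as Problem (8). The difficulty comes from combining hinge losses with several features. On a single feature, convexity is enough to handle trees of any size.

Our bounds are asymptotic. The factor $\Lambda$ in our analysis is large, and we have not evaluated the algorithm experimentally. It would be interesting to replace this factor by a polylogarithm and to remove the dependence on precision. Other open cases include entropy and censored-data likelihoods, for which conditions (A1) and (A2) would have to be established. Finally, the instances of Theorem 4 are finely tuned, so depth-two MMITs may still admit a subquadratic algorithm on randomly sampled data.

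## Supplementary material: proof of Lemma 4

For $0\le k<2m$, let

$$d_k=20m-2k-1+\gamma_{k+1}-\gamma_k.$$

These are the increments of $\Psi(k)+\gamma_k$. They are decreasing and at least $16m$.

**Linear hinge loss.** Take $G(\nu)=\sum_{i<2m}(d_i-\nu)_+$. For every $\nu$,

$$G(\nu)+k\nu\ \ge\ \sum_{i<k}(d_i-\nu)+k\nu\ =\ \Psi(k)+\gamma_k-\gamma_0.$$

Equality holds at $\nu=d_{k-1}$ if $k\ge1$, and at $\nu=d_0$ if $k=0$. This proves the lemma with $G_0=-\gamma_0$.

**Squared hinge loss.** Let $\nu_k=\sqrt{10m-k}$ for $0\le k\le2m$, so that $\nu_k\ge\sqrt{8m}$. For $k<2m$, let

$$\Delta_k=\nu_k-\nu_{k+1}=\frac1{\nu_k+\nu_{k+1}},\qquad\text{so that}\quad\frac1{40m}\le\Delta_k^2\le\frac1{32m}.$$

We prescribe $G''$ on $[\nu_{2m},\nu_0]$ so that $\nu_k$ minimizes $G+kg$ with the required value.

*Second derivative.* Parametrize $[\nu_{k+1},\nu_k]$ by $\nu=\nu_{k+1}+t\Delta_k$, with $t\in[0,1]$, and put

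$$\omega_k=\frac12+\frac{\gamma_{k+1}-\gamma_k}{2\Delta_k^2}\in[0.46,\,0.54].$$

Let $A_k$ be the interval of length $(3-\Delta_k^2)/6$ centred at $1/2+\omega_k/(3-\Delta_k^2)$. It is contained in $(0,1)$. Define the integer-valued step function

$$h=40m-6k-6+6\cdot\mathbf 1[t\in A_k].$$

By construction,

$$\int_0^1h\,dt=40m-6k-3-\Delta_k^2,\qquad\int_0^1\Big(t-\frac12\Big)h\,dt=\omega_k.\tag{10}$$

*Realization by hinges.* As $\nu$ increases from $\nu_{2m}$ to $\nu_0$, the function $h$ starts at $28m$. Its upward jumps total at most $24m$, and its downward jumps total $12m$. Include a term $(\nu-z)_+^2$ for each unit of upward jump at $z$, and a term $(z-\nu)_+^2$ for each unit of downward jump at $z$. The sum of these terms has second derivative $2(h-16m)$ on $[\nu_{2m},\nu_0]$, away from the jumps.

Add $16m$ terms that are active on this whole interval: $16m-1$ copies of $(z-\nu)_+^2$ with $z=\nu_0$, and one term $(\nu-z)_+^2$ with $z=\nu_{2m}$. The total $G$ now satisfies $G''=2h$ there.

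Moving the breakpoint of one added term of the first kind to the right lowers $G'(\nu_0)$. Moving that of the second kind to the left raises it. Neither move changes $G''$ on the interval, so one move of polynomial size achieves $G'(\nu_0)=0$.

The function $G$ has $O(m)$ terms and satisfies the first property of the lemma. Its breakpoints are given by the formulas above and by one sum of $O(m)$ terms, so they can be computed in the stated time.

*Minimizers.* We have $2\nu_{k+1}=\Delta_k^{-1}-\Delta_k$ and $\Delta_k^{-2}=40m-4k-2-\Delta_k^2$. The first identity in Equation (10) therefore gives

$$G'(\nu_k)-G'(\nu_{k+1})=2\Delta_k(\Delta_k^{-2}-1-2k)=4\nu_{k+1}-4k\Delta_k=4(k+1)\nu_{k+1}-4k\nu_k.$$

By induction, $G'(\nu_k)=-4k\nu_k$. Since $G(\nu)+2k\nu^2$ is convex, it is minimized at $\nu_k$.

*Minimum values.* Integration by parts and the second identity in Equation (10) give

$$G(\nu_{k+1})-G(\nu_k)=\Delta_k\big(2k\nu_k+2(k+1)\nu_{k+1}\big)+2\Delta_k^2\omega_k.$$

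Adding $2(k+1)\nu_{k+1}^2-2k\nu_k^2$ shows that consecutive minimum values differ by

$$2\nu_k\nu_{k+1}+2\Delta_k^2\omega_k=\nu_k^2+\nu_{k+1}^2+\gamma_{k+1}-\gamma_k=d_k.$$

Summing over $k$ proves the second property, with $G_0=G(\nu_0)-\gamma_0$. ∎
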